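\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\entb}[1]{\mathbf{H}\left[#1\right]}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cat}{\,\|\,}

\title{Bounding Speculative Decoding via Subtree Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speculative decoding obtains several tokens from one evaluation of a large language model. Kobus and G\"und\"uz used Tunstall codes to show that, with $k$ drafted tokens and vocabulary $\Omega$, the expected number of tokens per evaluation is at most $(\log|\Omega|+\log(k+1))/\entb{R}$, where $\entb{R}$ is the entropy of the acceptance distribution. In this paper, we prove their theorem with one application of Jensen's inequality and a telescoping sum. The proof tracks only the size of the part of the draft tree that can still be accepted. It needs no code, no coding theorem and no path probabilities, and it covers Markov sources of every order with context-dependent trees.
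\end{abstract}

\section{Introduction}

A large language model $P$ normally has to be evaluated once for every token it writes, and these sequential evaluations determine how fast it generates text. Speculative decoding \citep{leviathan,chen} reduces their number without changing the law of the output. It works in \emph{rounds} of three stages:
\begin{enumerate}
\item \textbf{Drafting} -- a cheap model $Q$ proposes $k$ tokens, arranged in a tree.
\item \textbf{Evaluation} -- a single call to $P$ scores the whole tree.
\item \textbf{Verification} -- a path from the root is accepted, and one further token is appended.
\end{enumerate}
The speed-up is the expected number of tokens per round. \citet[Theorem~4.1]{kobus} bound it by
\[
\frac{\log|\Omega|+\log(k+1)}{\entb{R}}
\]
for both greedy speculative decoding (GSD) and exponential race speculative decoding (ERSD). They identify the optimal draft tree with a Tunstall code \citep{tunstall} and invoke the entropy limit on lossless compression.

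We argue directly. Give a tree with $s$ vertices the weight $1+(|\Omega|-1)s$. As verification descends, the logarithm of the weight of the remaining subtree falls from at most $\log|\Omega|+\log(k+1)$ to $0$. By Jensen's inequality, each token lowers it on average by at least the entropy of that token's acceptance distribution. Summing over tokens gives the bound. This paper contributes:
\begin{itemize}
\item A short, self-contained proof of the bound, whose main step is the same for sources with and without memory.
\item An example showing that, with memory, the speed-up must be averaged over a run: the bound can fail for the first round alone.
\end{itemize}
The vocabulary $\Omega$ has $V=|\Omega|\geq2$ elements, logarithms are binary, and $\|$ joins sequences. We write $x_t$ for the $t$-th generated token and $x_{:t}$ for the prompt followed by $x_1,\dots,x_t$.

\section{Speculative decoding}\label{sec:model}

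Given a context $x$, both methods use $Q(\,\cdot\mid x)$ to put the vocabulary in a random order, and select from this list a token with law $P(\,\cdot\mid x)$. GSD samples the list without replacement and selects the first candidate to pass a rejection test. ERSD draws independent $e_i\sim\mathrm{Exp}(1)$, sorts the tokens by $e_i/Q(i\mid x)$, and selects the minimizer of $e_i/P(i\mid x)$. The position of the selected token in the list is its \emph{index}. The law $R(\,\cdot\mid x)$ of the index on $\{1,\dots,V\}$ is the \emph{acceptance distribution}.

A \emph{tree} is a finite prefix-closed set of index sequences. The $j$-th child of a vertex stands for the $j$-th candidate at that vertex, so a draft of $k$ tokens has $k+1$ vertices including the root. For a tree $\sigma$, let
\[
\sigma^j=\{\mathbf{j}:(j)\cat\mathbf{j}\in\sigma\}
\]
be the subtree at the $j$-th child of the root. It is empty if that candidate was not drafted.

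Decoding can now be read one token at a time. Before token $t$, the decoder holds a nonempty tree $\sigma_t$. It selects $x_t$, with index $J_t$. If $\sigma_t^{J_t}$ is nonempty, a drafted token has been accepted and $\sigma_{t+1}=\sigma_t^{J_t}$. Otherwise $x_t$ ends the round. Each round starts with a new tree of at most $k+1$ vertices, whose shape a \emph{drafting strategy} chooses from the prompt and the earlier rounds. The optimal strategy $\tau^*$ of \citet{kobus}, which maximizes the expected length of the round given the context, is one such strategy.

Let $\F_t$ be the history before token $t$: the prompt, the pairs $(x_s,J_s)$ for $s<t$, and the trees $\sigma_1,\dots,\sigma_t$. Every vertex uses fresh randomness, so
\begin{equation}\label{eq:model}
\text{given }\F_t,\qquad x_t\sim P(\,\cdot\mid x_{:t-1})\quad\text{and}\quad J_t\sim R(\,\cdot\mid x_{:t-1}).
\end{equation}
This is all we use about GSD and ERSD, and Appendix~\ref{app:algo} checks it against their definitions. We write $T_r$ for the number of tokens generated in the first $r$ rounds, and $C_n$ for the number of rounds needed to generate $n$ tokens. Thus $C_{T_r}=r$ and $r\leq T_r\leq(k+1)r$.

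Apart from \citet{kobus}, the closest earlier work is the calculus of rooted trees with probabilities \citep{massey,rueppel,bocherer}, which gives the shortest previous argument known to us. For a memoryless source, one completes the tree and puts a probability on every vertex. The path length lemma and the leaf entropy lemma then show that the leaf reached has entropy $\E[T_1]\,\entb{R}$, and this is at most the logarithm of the number of leaves. With memory, the indices do not determine the context. The branching laws become mixtures of the $R(\,\cdot\mid x)$, and a second concavity argument is needed. Our proof forms neither the vertex probabilities nor the entropy of the leaf, so both lemmas and the mixtures drop out. Tunstall codes for sources with memory are studied by \citet{savari}.

Logarithmic laws for other drafting protocols are due to \citet{pankratov}, who use branching random walks under an independence assumption, and to \citet{pan}, who allows dependent text. Pan also charges each round a cost logarithmic in the budget, and follows the number of surviving drafts in a sampled list. Their rates involve the entropy or cross-entropy of the tokens in place of $\entb{R}$.

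\section{Subtree Sizes}

Define the weight of a tree, and the largest weight a draft can have, by
\[
w(\sigma)=1+(V-1)|\sigma|,\qquad M=1+(V-1)(k+1)\leq V(k+1).
\]
The empty tree has weight $1$. The $V$ subtrees of a nonempty tree $\sigma$ have $|\sigma|-1$ vertices in total, so they share its weight exactly:
\begin{equation}\label{eq:split}
\sum_{j=1}^V w(\sigma^j)=V+(V-1)(|\sigma|-1)=w(\sigma).
\end{equation}
Let $h_t=\entb{R(\,\cdot\mid x_{:t-1})}$ be the entropy of the acceptance distribution at token $t$. It is a random variable, since it depends on the context.

\begin{lemma}[Entropy per round]\label{lem:main}
For any models $P$ and $Q$ and any drafting strategy, if $T$ is a constant $n$ or one of the times $T_r$, then
\[
\E\Big[\sum_{t\leq T}h_t\Big]\leq\E[C_T]\,\log M.
\]
\end{lemma}

Appendix~\ref{app:proof} contains the proof. Its ingredients are classical. The weight counts the leaves of the completed tree, a count that \citet{kobus} also use. Summing increments along a path underlies the interchange theorem of \citet{rueppel}. The logarithm of a subtree size is a familiar potential in amortized analysis \citep{sleator}, and our use of Jensen's inequality is the usual proof of Gibbs' inequality. What we add is the observation that this potential reduces the speed-up bound to a statement about one token.

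\section{Markov Sources}

Now let $P$ and $Q$ be $m$-th order Markov sources, so that $R(\,\cdot\mid x)$ depends only on the last $m$ tokens of $x$. Let $\pi$ be a stationary law of these $m$ tokens under $P$, and set
\[
\entb{R}=\E_{x\sim\pi}\entb{R(\,\cdot\mid x)}.
\]
We assume $\entb{R}>0$, as the bound is vacuous otherwise.

\begin{theorem}[Upper bound of Kobus and G\"und\"uz]\label{thm:main}
For GSD or ERSD with any strategy that drafts at most $k$ tokens per round, and in particular with $\tau^*$, the expected number $G$ of generated tokens per round satisfies
\[
G\leq\frac{\log\big(|\Omega|+k(|\Omega|-1)\big)}{\entb{R}}\leq\frac{\log|\Omega|+\log(k+1)}{\entb{R}}.
\]
This holds with each of the following meanings of $G$:
\begin{enumerate}
\item[(a)] $G=\E[T_1]$, when $m=0$;
\item[(b)] $G=n/\E[C_n]$ for any $n\geq1$, when the last $m$ tokens of the prompt have law $\pi$;
\item[(c)] $G=\limsup_{r\to\infty}\E[T_r]/r$ for any law of the prompt, when $\pi$ is the only stationary law (as it is if $P$ has full support).
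\end{enumerate}
\end{theorem}

The three parts are Lemma~\ref{lem:main} with $T=T_1$, $T=n$ and $T=T_r$; see Appendix~\ref{app:proof}. Part (b) is the form used by \citet[Appendix~C]{kobus}, where $n/G$ is the expected number of codewords for $n$ symbols, and it has their sharper constant. Part (c) is the long-run average. If the rounds are in steady state, $\E[T_r]/r$ does not depend on $r$, and (c) bounds the expected length of each round.

For trees that use few indices, the same argument removes the vocabulary size. This recovers Lemma~4.2 of \citet{kobus} without its lower limit on the number of added indices.

\begin{lemma}[Few indices]\label{lem:few}
Let $m=0$, and fix a tree with $k+1$ vertices that uses only the indices $1,\dots,d$. Put $p=1-\sum_{j\leq d}R(j)$ and $R^{res}=(R(1),\dots,R(d),p)$. For every integer $\ell\geq1$,
\[
\E[T_1]\,\big(\entb{R^{res}}+p\log\ell\big)\leq\log(d+\ell)+\log(k+1).
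\]
\end{lemma}

The proof is in Appendix~\ref{app:few}.

\section{Example}

One might read the bound as a claim about the first round after a stationary prompt, for every $m$. That claim is false already for $m=1$, which is why (b) and (c) average over a run.

Take $\Omega=\{0,1\}$, $k=31$ and $\epsilon=10^{-3}$. Let $P$ repeat the previous token with probability $1-\epsilon$, so that $\pi$ is uniform. Let $Q$ equal $P$ after a $0$, and let it be uniform after a $1$. After a $0$, the index is always $1$. After a $1$, it is $1$ with probability $\frac12+\epsilon$ under both methods. For GSD, this probability is $\sum_i\min(P(i\mid1),Q(i\mid1))$. For ERSD, the two races disagree exactly when the uniform variable $e_0/(e_0+e_1)$ lies between $\epsilon$ and $\frac12$. Hence $\entb{R}>0.499$, and the bound is less than $6/0.499<12.1$.

Now draft a single sequence. With probability $\frac12(1-\epsilon)^{31}$, the prompt ends in $0$ and the next $31$ tokens are $0$. The first round then yields $32$ tokens. Therefore
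\[
\E[T_1]\geq16(1-31\epsilon)>15.5,
\]
and $\tau^*$ does at least as well. The easy context occupies half of the positions in the text, but far fewer than half of the rounds in a long run start there.

\section{Limitations}

The bound is due to \citet{kobus}, and our contribution is the proof. For memoryless sources the leaf entropy argument is already short, so the saving is larger for sources with memory. We do not revisit whether the bound is attained asymptotically. As with $\tau^*$, the shape of a tree must be fixed before the random draws of its round. Trees shaped by those draws need not satisfy \eqref{eq:model}.

\section{Conclusion}

An evaluation of the target model raises the potential $\log w$ by at most $\log|\Omega|+\log(k+1)$. A generated token lowers it, on average, by at least the entropy of its acceptance distribution. These two facts give the speed-up bound for GSD and ERSD without a reduction to source coding.

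\appendix

\section{Algorithms}\label{app:algo}

We record the standard facts that put GSD and ERSD in the form of Section~\ref{sec:model}. Fix a vertex with context $x$ and $d\geq0$ drafted children.

\paragraph{GSD.} Start from $P_1=P(\,\cdot\mid x)$. Candidate $c_i$ is drawn from $Q_i$, which is $Q(\,\cdot\mid x)$ conditioned on the unused tokens (uniform on them if they have no mass). It is accepted with probability $\min(1,P_i(c_i)/Q_i(c_i))$. On rejection, $P_{i+1}$ is the normalization of $\max(P_i-Q_i,0)$. A rejected token has no mass in any later residual, so some $c_i$ with $i\leq V$ is accepted. This $i$ is the index.

We have $\min(P_i,Q_i)+\max(P_i-Q_i,0)=P_i$. By backward induction on $i$, the accepted token therefore has law $P_i$, given the first $i-1$ candidates and their rejection. The case $i=1$ gives the law $P(\,\cdot\mid x)$. An implementation stops after $d$ rejections and samples from $P_{d+1}$. By the case $i=d+1$, continuing the tests instead does not change the joint law of the text and the round lengths.

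\paragraph{ERSD.} The variables $e_i/P(i\mid x)$ are independent exponentials with rates $P(i\mid x)$, so their minimizer has law $P(\,\cdot\mid x)$. It was drafted exactly when its index is at most $d$. Tokens with $Q(i\mid x)=0$ are listed last, in a fixed order. When $d=0$, the final sample from $P$ can be drawn by such a race as well.

\paragraph{Fresh randomness.} In both methods, each vertex of each round has its own independent random seed. Whether a given vertex is reached, and the history on reaching it, depend only on the prompt, the earlier rounds, the tree, and the seeds of its strict ancestors. The seed of the current vertex is thus independent of $\F_t$, which gives \eqref{eq:model}.

\section{Proof of the upper bound}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $D_t=\log w(\sigma_t)-\log w(\sigma_t^{J_t})$ and $\rho_j=R(j\mid x_{:t-1})$. By \eqref{eq:model}, Jensen's inequality and \eqref{eq:split},
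\begin{equation}\label{eq:step}
h_t-\E[D_t\mid\F_t]
=\sum_{j:\,\rho_j>0}\rho_j\log\frac{w(\sigma_t^j)}{\rho_j\,w(\sigma_t)}
\leq\log\sum_{j=1}^V\frac{w(\sigma_t^j)}{w(\sigma_t)}=0.
\end{equation}
Within a round, $\sigma_{t+1}=\sigma_t^{J_t}$ and $1\leq w\leq M$. So the $D_t$ of a round, complete or not, telescope to at most $\log M$. The time $T$ is bounded, and the event $\{t\leq T\}$ is determined by $\F_t$. Multiplying \eqref{eq:step} by the indicator of this event, taking expectations and summing over $t$ gives
\[
\E\Big[\sum_{t\leq T}h_t\Big]\leq\E\Big[\sum_{t\leq T}D_t\Big]\leq\E[C_T]\log M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $M=|\Omega|+k(|\Omega|-1)\leq|\Omega|(k+1)$, it suffices to show that $G\,\entb{R}\leq\log M$.

(a) Here $h_t=\entb{R}$ for all $t$. Take $T=T_1$ in Lemma~\ref{lem:main}.

(b) By \eqref{eq:model} the text follows $P$, so stationarity gives $\E[h_t]=\entb{R}$ for all $t$. Take $T=n$.

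(c) In a finite Markov chain with a unique stationary law, the time average of any function converges almost surely to its stationary mean, from any start \citep[Theorem~1.10.2, applied to the unique closed class]{norris}. As $T_r\geq r$, the uniformly bounded variables $\delta_r=\entb{R}-T_r^{-1}\sum_{t\leq T_r}h_t$ tend to $0$ almost surely, and so $\E|\delta_r|\to0$. Taking $T=T_r$ and using $T_r\leq(k+1)r$,
\[
\entb{R}\,\frac{\E[T_r]}{r}
=\frac1r\E\Big[\sum_{t\leq T_r}h_t\Big]+\E\Big[\frac{T_r}{r}\,\delta_r\Big]
\leq\log M+(k+1)\E|\delta_r|.
\]
Let $r\to\infty$.
\end{proof}

\section{Few indices}\label{app:few}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Whenever $J_t>d$, replace it by an independent uniform element of $\{d+1,\dots,d+\ell\}$. Such an index ends the round in either case, so $T_1$ is unchanged. The new indices are independent and identically distributed on $d+\ell$ symbols, with entropy $\entb{R^{res}}+p\log\ell$. Apply the proof of Lemma~\ref{lem:main} to these indices and their history, with $T=T_1$ and with $d+\ell$ in place of $V$.
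\end{proof}

\end{document}
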